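\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Regularity of optimal controls and the maximum principle for backward systems with coercive cost, at most quadratic in $z$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study strict and relaxed optimal controls of a multidimensional backward stochastic differential equation on $[0,T]$. The running cost is coercive in the control and has natural quadratic growth in the martingale integrand $z$. No upper growth condition in the state or in the control is imposed on this cost or on its derivatives. The generator may also be quadratic in $z$, and satisfies a pathwise integrable bound in the control. We prove that an optimal control without abnormal arcs is almost surely bounded on each interval $[0,t]$, $t<T$, and satisfies the maximum principle on $[0,T)$. There are no abnormal arcs for linear systems with unconstrained control under Peng's rank condition. The deterministic counterpart of this theorem is false, by the examples of Ball and Mizel. The quadratic threshold is sharp: for every nonnegative superquadratic $C^1$ cost in $z$ vanishing at the origin, the conclusion fails for some smooth superlinear Lagrangian. The terminal time cannot be included.

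\medskip
\textbf{Keywords.} Backward stochastic differential equation, strict control, relaxed control, maximum principle, quadratic growth, regularity of minimizers.

\medskip
\textbf{AMS Subject Classification.} 93E20, 49N60, 60H10.
\end{abstract}

\section{Introduction}

Consider a system whose state $y_t\in\R^n$ obeys the backward stochastic differential equation (BSDE)
\[
\left\{
\begin{array}{l}
dy_t=b(t,y_t,z_t,u_t)\,dt+z_t\,dW_t,\\
y_T=\xi,
\end{array}
\right.
\]
where $W$ is a Brownian motion. A strict control $u$ takes its values in a set $U\subset\R^k$, which need be neither convex nor bounded. A relaxed control takes its values in the probability measures on $U$. The controller minimizes
\[
g(y_0)+\E\int_0^Th(t,y_t,z_t,u_t)\,dt .
\]
The maximum principle asserts that an optimal control maximizes the Hamiltonian $H=p\cdot b-h$, where $p$ solves a forward adjoint equation.

Necessary conditions for such systems go back to Peng \cite{P93}, for a convex control domain. Dokuchaev and Zhou \cite{DZ} allowed a nonconvex domain. S.~Bahlali \cite{B}, whose paper is our starting point, gave the maximum principle for strict and for relaxed controls when $b$, $h$ and $g$ have bounded derivatives. For forward-backward systems with a scalar backward component, generators of quadratic growth in $z$ were treated by Hu, Ji and Xu \cite{HJX} for bounded terminal values, and by Hu, Li and Wen \cite{HLW} for convex generators and unbounded terminal values. In all these works the derivatives of the coefficients satisfy global growth conditions.

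Existence of optimal controls is proved by compactness, see K.~Bahlali, Gherbal and Mezerdi \cite{BGM} and Baghery et al.\ \cite{BKMT}. This method needs no bound on the derivatives of the cost, so one may ask whether the maximum principle really needs one. For ordinary differential equations it does. Ball and Mizel \cite{BM} found smooth Lagrangians $L(t,y,\dot y)$, strictly convex and superlinear in $\dot y$, whose minimizers have unbounded derivative at an interior point and violate the integrated Euler--Lagrange equation. Davie \cite{D} showed that any closed null set can be the singular set of a minimizer. The positive results use additional structure, such as independence of time (Clarke and Vinter \cite{CV}) or growth conditions on the derivatives (Sarychev and Torres \cite{ST}, who obtain boundedness of the minimizing controls that are not abnormal).

A BSDE with deterministic data and a deterministic control is an ordinary differential equation. One would therefore expect these singular minimizers to persist. Our objective is to show that they do not, and to find the growth in $z$ at which they return.

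The main result is Theorem \ref{main}. Suppose that $b$ and $h$ have natural quadratic growth in $z$, that $b$ and its derivatives satisfy a pathwise integrable bound in the control, and that $h$ is superlinear with respect to $b$, uniformly in $z$. These are assumptions (A1)--(A3) below. The functions $h$, $h_y$ and $h_z$ may grow arbitrarily fast in $(y,u)$. Then an optimal control, strict or relaxed, can become unbounded before $T$ only if it is abnormal from that moment on. If it has no abnormal arc, it is pathwise locally bounded on $[0,T)$ and satisfies the maximum principle there. No convexity or Markov structure is assumed.

The second result is that the growth condition in $z$ is sharp (Theorem \ref{sharp}). For instance, take the Brownian filtration, $U=\R$, and
\[
dy_t=u_t\,dt+z_t\,dW_t,\qquad h=L(t,y,u)+|z|^{\alpha},\qquad \alpha>1 .
\]
Then \emph{all optimal controls satisfy the maximum principle on $[0,T)$, for all $T$, $\xi$, $g$ and all smooth superlinear $L$, if and only if $\alpha\le2$.}

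Two further results are obtained on the way. If $h$ satisfies the same bound as $b$, the maximum principle holds on $[0,T]$ for multidimensional quadratic systems (Theorem \ref{pmp}), although such systems need not be solvable for every control \cite{FR}. For $b=u$, bounded $\xi$, and a class of quadratically coercive costs convex in $(z,u)$, an optimal control exists in the weak formulation and satisfies the maximum principle on $[0,T)$ (Theorem \ref{exist}).

The difficulty in Theorem \ref{main} is that the usual variations are not available. If the optimal control is unbounded, an arbitrarily small displacement of $y$ can make the cost infinite, and the adjoint equation is not known to make sense. We first construct finitely many trajectories which surround the optimal one and have a finite, possibly very large, cost. A small displacement $e$ is then compensated by a lottery, drawn from the Brownian motion in a very short time, which sends the state to one of these trajectories with a probability of order $|e|$. The martingale which performs the lottery has expected quadratic variation $O(|e|)$, however fast it runs. Under quadratic growth in $z$ the displacement therefore costs $O(|e|)$, and coercivity bounds the control.

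Lotteries of this kind are classical in the work of Aumann and Maschler \cite{AM}. The related convexity of the set of initial values of a controlled Lipschitz BSDE was observed by \.I\c{s}eri and Zhang \cite{IZ}. We also use Tevzadze's contraction argument \cite{T} and, for the counterexamples, the construction of a Lagrangian from a calibration, as in Cs\"ornyei et al.\ \cite{C}.

Section 2 contains the formulation and the assumptions. In Section 3 we localize the problem and prove the maximum principle for quadratic systems. Section 4 contains the regularity theorem. In Section 5 we treat existence and sharpness.

Throughout, $C$ is a deterministic constant which may change from line to line, $\E_t=\E[\,\cdot\,|\F_t]$, and $z^l$ is the $l$-th column of $z\in\R^{n\times d}$. For processes, a.e.\ refers to $dt\otimes\PP$.

\section{Formulation of the problem}

Let $(\Omega,\F,(\F_t)_{t\le T},\PP)$ satisfy the usual conditions and carry a $d$-dimensional $(\F_t)$-Brownian motion $W$, $d\geq1$. The filtration may be larger than that of $W$; this generality is needed only for Theorem \ref{exist}. Let $U$ be a nonempty Borel subset of $\R^k$, fix $a^\circ\in U$, and let $\xi\in L^2(\F_T;\R^n)$. The functions
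\[
(b,h):\Omega\times[0,T]\times\R^n\times\R^{n\times d}\times U\longrightarrow\R^n\times\R
\]
are progressively measurable, continuous in $(y,z,a)$ and of class $C^1$ in $(y,z)$. The function $g:\R^n\to\R$ is of class $C^1$. We also fix a Borel function $\kappa:U\to[0,\infty)$ which is bounded on bounded sets.

For a function $\varphi$ of $a\in U$ and a measure $q$ on $U$ we write $\varphi(q)=\int_U\varphi(a)q(da)$, and we identify $a$ with the Dirac measure at $a$.

\begin{definition}\label{adm}
An admissible process is a progressively measurable triple $(y,z,q)$, where $y$ is c\`adl\`ag and $q_t$ is a probability measure on $U$, such that $\int_0^T\kappa(q_t)dt<\infty$ a.s.,
\[
\E\Big[\sup_{t\le T}|y_t|^2+\int_0^T\big(|z_t|^2+|h|(t,y_t,z_t,q_t)\big)dt\Big]<\infty,
\]
and
\begin{equation}\label{state}
dy_t=b(t,y_t,z_t,q_t)\,dt+z_t\,dW_t+dN_t,\qquad y_T=\xi,
\end{equation}
for a square integrable martingale $N$ orthogonal to $W$, with $N_0=0$. The process is strict if each $q_t$ is a Dirac measure.
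\end{definition}

The letter $N$ will always denote some martingale of this kind. The cost is
\begin{equation}\label{cost}
\mathcal J(y,z,q)=g(\E y_0)+\E\int_0^Th(t,y_t,z_t,q_t)\,dt .
\end{equation}
In the Brownian filtration $N=0$ and $y_0$ is deterministic, so this is the problem of the introduction. The \emph{relaxed problem} is to minimize $\mathcal J$ over all admissible processes, and the \emph{strict problem} is to minimize it over the strict ones.

Put $[\varphi]=|\varphi|+|\varphi_y|+|\varphi_z|^2$. Our assumptions are that, for every $R$, there are constants $C_R$ and $j_R$ such that for all $(\omega,t,z)$:
\begin{itemize}
\item[(A1)] $[b](t,y,z,a)\le C_R(1+|z|^2+\kappa(a))$ if $|y|\le R$.
\item[(A2)] $[h](t,y,z,a)\le C_R(1+|z|^2)$ if $|y|\le R$ and $|a|\le R$.
\item[(A3)] If $|y|\le R$ and $|a|>j_R$, then
\[
h(t,y,z,a)-h(t,y,z,a^\circ)>R\,|b(t,y,z,a)-b(t,y,z,a^\circ)| .
\]
\end{itemize}
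Assumption (A2) restricts only the growth in $z$. Assumption (A3) is a form of Tonelli's superlinearity condition, and is void when $U$ is bounded.

\medskip
Until the end of Section 4, (A1) and (A2) are in force, and $(\bar y,\bar z,\mu)$ is an optimal process for either the strict or the relaxed problem. All the controls that we construct are strict when $\mu$ is strict, so the same proofs serve for both problems. We write $\bar\varphi_t=\varphi(t,\bar y_t,\bar z_t,\mu_t)$ and
\[
\Delta\varphi_t(e,\zeta,q)=\varphi(t,\bar y_t+e,\bar z_t+\zeta,q)-\bar\varphi_t,\qquad
\delta\varphi_t(q)=\Delta\varphi_t(0,0,q).
\]

With $H=p\cdot b-h$, the adjoint equation and the maximum condition are
\begin{gather}
\left\{
\begin{array}{l}
-dp_t=H_y(t,\bar y_t,\bar z_t,p_t,\mu_t)\,dt+H_z(t,\bar y_t,\bar z_t,p_t,\mu_t)\,dW_t,\\
p_0=g_y(\E\bar y_0),
\end{array}
\right.\label{adj}\\
H(t,\bar y_t,\bar z_t,p_t,\mu_t)=\sup_{a\in U}H(t,\bar y_t,\bar z_t,p_t,a).\label{max}
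\end{gather}
We say that \emph{the maximum principle holds} on a stochastic interval starting at $0$ if (\ref{adj}) has a unique continuous solution there and (\ref{max}) holds there a.e.

By (A1), $\int_0^T(|\bar b_y|+|\bar b_z|^2)dt<\infty$ a.s. Hence the homogeneous equation
\[
-d\Gamma_t=\bar b_y^{\top}\Gamma_t\,dt+\sum_{l=1}^d\bar b_{z^l}^{\top}\Gamma_t\,dW^l_t,\qquad\Gamma_0=I_n,
\]
has a continuous solution on $[0,T]$ with values in the invertible matrices.

\begin{definition}
The process $(\bar y,\bar z,\mu)$ has an abnormal arc if there are a stopping time $\rho\le T$ and an $\F_\rho$-measurable vector $\nu$, with $\PP(\rho<T,\ \nu\neq0)>0$, such that a.e.\ on $[\rho,T]$
\begin{equation}\label{abn}
(\Gamma_t\nu)\cdot\delta b_t(a)\le0\qquad\text{for all }a\in U .
\end{equation}
\end{definition}

This is the maximum principle with the cost deleted. It cannot happen if the convex hull of $b(t,y,z,U)$ is always $\R^n$.

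Finally we introduce the time at which the control ceases to be bounded:
\[
\tau_j=\inf\Big\{t:\int_0^t\mu_s(|a|>j)\,ds>0\Big\}\wedge T,\qquad\tau=\lim_{j\to\infty}\tau_j .
\]

\section{The localized problem}

A perturbation of a backward system can be made to vanish after any stopping time at which the perturbation of the control ends. We can therefore work before a localizing time. Put
\begin{gather*}
G_t(a)=1+|\bar z_t|^2+\kappa(a),\qquad
\gamma_t=G_t(\mu_t)+|h|(t,\bar y_t,\bar z_t,\mu_t),\\
\sigma_R=\inf\Big\{t:|\bar y_t|+|\Gamma_t|+\int_0^t\gamma_s\,ds>R\Big\}\wedge T .
\end{gather*}
Then $\gamma\geq1$, and almost surely $\sigma_R=T$ for large $R$. For $t<\sigma_R$ and $|e|,|e'|\le1$, (A1) gives, with $\varphi=b$ and $D^2=G_t(a)+|\zeta|^2+|\zeta'|^2$,
\begin{align}
|\Delta\varphi_t(e,\zeta,a)|&\le C\big(\gamma_t+G_t(a)+|\zeta|^2\big),\label{size}\\
|\Delta\varphi_t(e,\zeta,a)-\Delta\varphi_t(e',\zeta',a)|&\le C\big(D^2|e-e'|+D|\zeta-\zeta'|\big).\label{lip}
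\end{align}
Here $C$ depends on $R$. By (A2), both inequalities hold for $\varphi=h$ when $a$ stays in a bounded set.

\subsection{Preliminary results}

We use the norms
\[
\|F\|_*=\sup_{t\le T}\Big\|\E_t\int_t^T|F_s|\,ds\Big\|_\infty,\qquad
\|(e,\zeta)\|=\max\Big(\big\|\sup_t|e_t|\big\|_\infty,\ \big\||\zeta|^2\big\|_*^{1/2}\Big),
\]
and the classical energy inequalities
\begin{equation}\label{energy}
\E_t\Big(\int_t^T|F_s|\,ds\Big)^i\le i!\,\|F\|_*^i,\qquad i\geq1 .
\end{equation}
The first lemma is a version of the small data theorem of \cite{T}.

\begin{lemma}\label{small}
For every $\Lambda>0$ there is a constant $C_1$ with the following property. Let $\beta\geq0$ be a progressive process with $\int_0^T\beta_tdt\le\Lambda$. Let $f$ be a progressive generator such that, for $|e|,|e'|\le1$ and $D^2=\beta_t+|\zeta|^2+|\zeta'|^2$,
\[
|f_t(e,\zeta)-f_t(e',\zeta')|\le\Lambda\big(D^2|e-e'|+D|\zeta-\zeta'|\big).
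\]
If $\chi$ is $\F_T$-measurable and $\eps=\|\chi\|_\infty+\|f(0,0)\|_*\le1/C_1$, then
\[
de_t=f_t(e_t,\zeta_t)\,dt+\zeta_t\,dW_t+dN_t,\qquad e_T=\chi,
\]
has a solution with $\|(e,\zeta)\|\le C_1\eps$.
\end{lemma}

\begin{proof}
Given $F$ with $\|F\|_*<\infty$, let $e_t=\E_t[\chi-\int_t^TF_sds]$. Its martingale part is square integrable by (\ref{energy}), so it can be written $\int\zeta\,dW+N$. It\^o's formula for $|e|^2$ gives $\|(e,\zeta)\|\le2(\|\chi\|_\infty+\|F\|_*)$.

Suppose first that $\int_0^T\beta_tdt\le\beta_0$. On the ball of radius $4\eps\le1$ we have $\|D^2\|_*\le\beta_0+32\eps^2$ and
\[
\|f(e,\zeta)-f(e',\zeta')\|_*\le\Lambda\big(\|D^2\|_*+\|D^2\|_*^{1/2}\big)\|(e-e',\zeta-\zeta')\| .
\]
If $\beta_0$ and $\eps$ are small in terms of $\Lambda$, the factor on the right is at most $1/4$. The Picard map is then a contraction of this ball into itself.

In general, cut $[0,T]$ at the stopping times where $\int_0^t\beta_sds$ reaches a multiple of $\beta_0$, and solve backward on the successive pieces. There are at most $1+\Lambda/\beta_0$ pieces, and each multiplies the bound on the data by at most $5$.
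\end{proof}

To solve on a stochastic interval $[s,\rho]$, with an $\F_\rho$-measurable terminal value, we apply the lemma to $\one_{[s,\rho)}f$.

\begin{lemma}\label{lin}
For $0<\theta<1$, let $\rho_\theta\le\sigma\le\sigma_R$ be stopping times, and let $q^\theta$ be controls equal to $\mu$ on $[\rho_\theta,T]$, such that
\[
v^\theta_t:=\int_UG_t(a)\,|q^\theta_t-\mu_t|(da)\quad\text{satisfies}\quad\int_0^Tv_t^\theta\,dt\le C\theta .
\]
Then for small $\theta$ the equation
\[
de_t=\Delta b_t(e_t,\zeta_t,q^\theta_t)\,dt+\zeta_t\,dW_t+dN_t,\qquad e_T=0,
\]
has a solution which vanishes on $[\rho_\theta,T]$ and satisfies $\|(e,\zeta)\|\le C\theta$. For $\varphi=b$,
\begin{equation}\label{rem}
\E\int_0^\sigma\big|\Delta\varphi(e,\zeta,q^\theta)-\delta\varphi(q^\theta)-\bar\varphi_ye-\bar\varphi_z\zeta\big|\,dt=o(\theta).
\end{equation}
This also holds for $\varphi=h$ if $h$ satisfies the bound in (A1), or if $\mu$ and all the $q^\theta$ are carried by one bounded set a.e.\ on $[0,\sigma)$.
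\end{lemma}

\begin{proof}
We have $G(q^\theta)\le\gamma+v^\theta$ and $|\delta b(q^\theta)|\le Cv^\theta$. By (\ref{lip}), Lemma \ref{small} applies on $[0,\rho_\theta]$, with $\beta=(\gamma+v^\theta)\one_{[0,\rho_\theta)}$ and with $\Lambda$ independent of $\theta$. This gives the solution.

The expression inside the absolute value in (\ref{rem}) is the sum of
\[
\int_U\big[\Delta\varphi(e,\zeta,a)-\Delta\varphi(0,0,a)\big](q^\theta-\mu)(da)
\]
and $(P^\theta-\bar\varphi_y)e+(\tilde P^\theta-\bar\varphi_z)\zeta$, where
\[
(P^\theta,\tilde P^\theta)=\int_0^1(\varphi_y,\varphi_z)(t,\bar y+\lambda e,\bar z+\lambda\zeta,\mu)\,d\lambda .
\]
By (\ref{lip}), the first term is at most $C(v^\theta+|\zeta|^2)|e|+C(v^\theta+|\zeta|^2)^{1/2}|\zeta|$. It contributes $O(\theta^{3/2})$.

On $[0,\sigma)$ we have $(P^\theta,\tilde P^\theta)\to(\bar\varphi_y,\bar\varphi_z)$ in measure, and $|P^\theta|+|\tilde P^\theta|^2\le C(\gamma+|\zeta|^2)$ with $\E\int|\zeta|^2dt\to0$. Thus $P^\theta$ converges in $L^1$ and $\tilde P^\theta$ converges in $L^2$. The second term therefore contributes $o(\theta)$.
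\end{proof}

We need only an elementary form of chattering. For any bounded measurable process $X$, there are deterministic sets $S_\theta\subset[0,T]$ of measure $\theta T$ such that
\begin{equation}\label{chat}
\E\sup_{t\le T}\Big|\int_t^T(\one_{S_\theta}(s)-\theta)X_s\,ds\Big|\le\theta^2 .
\end{equation}
Indeed, divide $[0,T]$ into equal intervals and keep the first fraction $\theta$ of each. As the mesh tends to zero, the indicator of this set tends to $\theta$ weakly in $L^2(0,T)$. The integrals in (\ref{chat}) are equi-Lipschitz in $t$, so they tend to zero uniformly along each path, and dominated convergence applies.

\subsection{Necessary optimality conditions for quadratic systems}

\begin{theorem}\label{pmp}
(Maximum principle for quadratic systems). Assume (A1) and (A2). Then the maximum principle holds on $[0,\tau_j]$ for every $j$. If $h$ also satisfies the bound in (A1), it holds on $[0,T]$.
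\end{theorem}

\begin{proof}
Let $\rho=\tau_j$ in the first case and $\rho=T$ in the second. On $[0,\rho]$, the drift coefficients of the linear equation (\ref{adj}) are pathwise integrable and its diffusion coefficients are pathwise square integrable. So it has a unique continuous solution.

Let $\sigma=\rho\wedge\sigma_R\wedge\inf\{t:|p_t|>R\}$. Fix $a\in U$ and a progressive set $B\subset\{t<\sigma,\ \gamma_t\le R\}$. The process $X=\one_B\,(p\cdot\delta b(a)-\delta h(a))$ is bounded. Choose $S_\theta$ as in (\ref{chat}). Let $q^\theta_t=a$ if $(t,\omega)\in B$ and $t\in S_\theta$, and $q^\theta_t=\mu_t$ otherwise. Lemma \ref{lin}, with $\rho_\theta=\sigma$, gives an admissible process $(\bar y+e,\bar z+\zeta,q^\theta)$.

Apply It\^o's formula to $p\cdot e$ on $[0,\sigma]$. The local martingales are martingales by the choice of $\sigma$, so
\[
p_0\cdot\E e_0=\E\int_0^\sigma\big(\bar H_ye+\bar H_z\zeta-p\cdot\Delta b(e,\zeta,q^\theta)\big)dt .
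\]
By optimality, (\ref{rem}) and (\ref{chat}),
\[
0\le p_0\cdot\E e_0+\E\int_0^\sigma\Delta h(e,\zeta,q^\theta)\,dt+o(\theta)=-\theta\,\E\int_0^TX_t\,dt+o(\theta).
\]
Since $B$ and $R$ are arbitrary, $p\cdot\delta b(a)-\delta h(a)\le0$ a.e.\ on $[0,\rho]$. Letting $a$ run through a countable dense subset of $U$, we obtain (\ref{max}).
\end{proof}

\begin{remark}
The proof only inserts constant values in the control, so it is also valid within the class $\E\sup_t|u_t|^2<\infty$ used in \cite{B}. With $\kappa(a)=|a|$ we recover Theorems 4 and 18 of that paper. Theorem \ref{pmp} requires no well-posedness of (\ref{state}), and no BMO bound or exponential moment for the optimal process.
\end{remark}

\section{Regularity of strict and relaxed optimal controls}

Theorem \ref{pmp} leaves open what happens after $\tau$, and so far $\tau$ could be $0$. In this section we show that $\tau=T$ unless there is an abnormal arc.

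\subsection{Variations with finite cost}

\begin{definition}
Let $s\in[0,T)$. A variation from time $s$ is a triple $(e,\zeta,q)$ on $[s,T]$ such that $(\bar y+e,\bar z+\zeta,q)$ satisfies Definition \ref{adm} on $[s,T]$, with $q$ strict in the strict problem. Its excess cost is the c\`adl\`ag process
\[
x_t=\E_t\int_t^T\Delta h_r(e_r,\zeta_r,q_r)\,dr .
\]
\end{definition}

Every variation from time $s$ satisfies
\begin{equation}\label{bell}
x_s\geq0\quad\text{a.s.\ on }\{e_s=0\}.
\end{equation}
Otherwise, switching to it at time $s$ on the event $\{e_s=0,\ x_s<0\}$ would lower the cost without changing $y_0$.

Let $\mu^j_t$ be the measure obtained from $\mu_t$ by moving the mass of $\{|a|>j\}$ to $a^\circ$. Let $\mathcal V$ be the family of the c\`adl\`ag processes
\begin{equation}\label{V}
V_t=-\E_t\int_t^TX_s\,ds,\qquad X=\one_B\,\Gamma^\top\delta b(a),
\end{equation}
where $a\in U$ and $B$ is a progressive subset of $\{t<\sigma_R,\ \gamma_t\le R\}$ for some $R$. The process $X$ is bounded, and $V$ vanishes on $[\sigma_R,T]$.

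\begin{lemma}\label{finite}
For $V\in\mathcal V$ and small $\theta>0$, there are variations $(e^\theta,\zeta^\theta,q^\theta)$ from time $0$ such that $|e^\theta|\le C\theta$ and
\[
\sup_{t\le T}\big|\theta^{-1}\Gamma_t^\top e^\theta_t-V_t\big|\longrightarrow0\quad\text{in probability, as }\theta\to0 .
\]
\end{lemma}

\begin{proof}
Choose $S_\theta$ as in (\ref{chat}), for the process $X$ in (\ref{V}). The increasing processes $t\mapsto\int_0^t\int_UG_s\,d|\mu_s^j-\mu_s|\,ds$ tend to zero a.s.\ as $j\to\infty$. Let $\rho_\theta$ be the minimum of $\sigma_R$ and of the first time this process reaches $\theta^2$. We take $j=j(\theta)$ so large that $\PP(\rho_\theta<\sigma_R)\le\theta$. Define
\[
q^\theta_t=\left\{
\begin{array}{ll}
a&\text{if }t<\rho_\theta,\ t\in S_\theta\text{ and }(t,\omega)\in B,\\
\mu^j_t&\text{for the other }t<\rho_\theta,\\
\mu_t&\text{if }t\geq\rho_\theta .
\end{array}
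\right.
\]
Lemma \ref{lin} gives $(e^\theta,\zeta^\theta)$, with constants independent of $j$. Before $\rho_\theta$ the state and the control are bounded, and after $\rho_\theta$ they are the optimal ones. By (A2) the running cost is integrable, so we have a variation.

Let $\mathcal R^\theta$ be the remainder in (\ref{rem}) for $\varphi=b$; it vanishes after $\rho_\theta$. It\^o's formula gives
\[
\Gamma_t^\top e^\theta_t=-\E_t\int_t^T\Gamma_s^\top\big(\delta b_s(q_s^\theta)+\mathcal R_s^\theta\big)ds .
\]
Hence $|\Gamma_t^\top e^\theta_t-\theta V_t|\le\E_tZ_\theta$, where
\[
Z_\theta=\sup_t\Big|\int_t^T(\one_{S_\theta}-\theta)X\,ds\Big|+C\theta\one_{\{\rho_\theta<\sigma_R\}}+C\theta^2+C\int_0^T|\mathcal R^\theta|\,ds .
\]
Since $\E Z_\theta=o(\theta)$, Doob's maximal inequality concludes the proof.
\end{proof}

The excess cost of these variations may tend to infinity as $\theta\to0$. We shall use only that it is finite for each $\theta$.

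\subsection{Splitting of trajectories}

For vectors $v^1,\dots,v^m\in\R^n$, put
\[
r(v^1,\dots,v^m)=\min_{|\nu|=1}\ \max_{1\le i\le m}\nu\cdot v^i .
\]
The function $r$ is Lipschitz. When it is positive, it is the radius of the largest ball centred at $0$ in the convex hull of the $v^i$.

We shall use twice the following consequence of the Kuratowski--Ryll-Nardzewski theorem. If $\Phi(\omega,v)$ is measurable in $\omega$ and continuous in $v$, where $v$ ranges over a compact metric space, then the event that $\Phi(\omega,\cdot)$ has a zero is measurable, and on it a zero can be chosen measurably.

The next lemma is the central step. It turns (\ref{bell}) into a lower bound which is linear in the displacement.

\begin{lemma}\label{split}
(Splitting lemma). For every $R$ there is a constant $c\geq1$ with the following property. Let $(e^i,\zeta^i,q^i)$, $0\le i\le m$, be variations from time $s$, with excess costs $x^i$. Suppose that $|e^i|\le\eps$ for all $i$, where $0<\eps\le1/c$, and put $r_s=r(e^1_s,\dots,e^m_s)$. Then, a.s.\ on $\{s<\sigma_R,\ r_s>c\eps^2\}$,
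\begin{equation}\label{calm}
x^0_s\geq-K_s|e^0_s|,\qquad\text{where}\quad K_s=2+\frac4{r_s}\max_{1\le i\le m}|x^i_s| .
\end{equation}
\end{lemma}

\begin{proof}
We work on the event $\{s<\sigma_R\}\in\F_s$; outside it, all the variations constructed below are taken to be $(0,0,\mu)$. The constants $C$ and $C_2$ depend only on $R$ and on the data, and $c$ is chosen large in terms of them.

\emph{Step 1. The lottery.} For $0<\eta\le\eps$, let
\[
s'=\sigma_R\wedge\inf\Big\{t\geq s:\int_s^t\gamma_r\,dr\geq\eta\Big\}.
\]
Then $s<s'\le s+\eta$. Let $l$ be the least integer with $s+1/l\le s'$. The variable $W^1_{s+1/l}-W^1_s$ is $\F_{s'}$-measurable. Its conditional law given $\F_s$ is dominated by a countable sum of Gaussian laws, so it has no atoms. Composing this variable with its conditional distribution function, we obtain an $\F_{s'}$-measurable variable $\Upsilon$ which is uniform on $[0,1]$ given $\F_s$.

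For an $\F_s$-measurable probability vector $w=(w_0,\dots,w_m)$, let
\[
I(w)=\min\{i:\Upsilon\le w_0+\dots+w_i\}.
\]
We define a variation $(e^w,\zeta^w,q^w)$ from time $s$, with excess cost $x^w$. On $[s',T]$ it is the variation number $I(w)$. On $[s,s')$ its control is $a^\circ$, and $(e^w,\zeta^w)$ is given by Lemma \ref{small} with the terminal value $\chi=e^{I(w)}_{s'}$. By (\ref{size}) and (\ref{lip}) that lemma applies when $c$ is large, and the solution on $[s,s']$ has norm at most $C\eps\le1$.

\emph{Step 2. The value at time $s$.} On $[s,s')$ we have $|\Delta b|+|\Delta h|\le C(\gamma+|\zeta^w|^2)$ along this variation. It\^o's formula for $|e^w|^2$ gives
\[
\E_s\int_s^{s'}|\zeta^w|^2dt\le\E_s|\chi|^2+C\eps\Big(\eta+\E_s\int_s^{s'}|\zeta^w|^2dt\Big).
\]
For large $c$, the left side is therefore at most $2\E_s|\chi|^2+\eta$. Put
\[
o_\eta=\eta+\sum_{i=0}^m\E_s\big[|e^i_{s'}-e^i_s|+|x^i_{s'}-x^i_s|\big].
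\]
The processes $e^i$ and $x^i$ are right continuous and of class (D), so $o_\eta\to0$ in $L^1$ as $\eta\to0$. Now $\PP(I(w)=i\,|\F_s)=w_i$ and
\[
e^w_s=\E_s\Big[\chi-\int_s^{s'}\Delta b\,dt\Big],\qquad
x^w_s=\E_s\Big[x^{I(w)}_{s'}+\int_s^{s'}\Delta h\,dt\Big].
\]
Consequently
\begin{equation}\label{mix}
\Big|e^w_s-\sum_{i=0}^mw_ie^i_s\Big|+\Big|x^w_s-\sum_{i=0}^mw_ix^i_s\Big|\le C_2\Big(\sum_{i=0}^mw_i|e^i_s|^2+o_\eta\Big).
\end{equation}

\emph{Step 3. Continuity in the weights.} Take two vectors $w,w'$, and let $D^2=(\gamma+|\zeta^w|^2+|\zeta^{w'}|^2)\one_{[s,s')}$. Then $\|D^2\|_*\le C\eps$. By (\ref{lip}), It\^o's formula and Young's inequality,
\[
\exp\Big(C\int_s^tD^2dr\Big)\,|e^w_t-e^{w'}_t|^2
\]
is a local submartingale on $[s,s']$. For large $c$, (\ref{energy}) gives $\E_s\exp(2C\int_s^{s'}D^2dr)\le2$. So it is a submartingale, and the Cauchy--Schwarz inequality yields
\[
|e^w_s-e^{w'}_s|^4\le C\,\PP\big(I(w)\neq I(w')\,|\F_s\big)\le C(m+1)^2|w-w'| .
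\]
Extend $w\mapsto e^w_s$ by continuity from the deterministic rational probability vectors. We obtain a function $\Phi(\omega,w)$, $\F_s$-measurable in $\omega$ and continuous in $w$, such that $e^w_s=\Phi(\omega,w(\omega))$ a.s.\ for every $\F_s$-measurable $w$. Almost surely, the bound on the first term of (\ref{mix}) holds for $\Phi(\omega,w)$ for all $w$ simultaneously.

\emph{Step 4. Exact compensation.} We may suppose that $c\geq4C_2$. Fix $\alpha>0$, put $\ell=4(|e^0_s|+\alpha)/r_s$, and work on the event
\[
A_\eta=\big\{s<\sigma_R,\ r_s>c\eps^2,\ C_2(1+\ell)o_\eta\le\alpha\big\}\in\F_s .
\]
Consider the weights $w=(1,\ell\lambda_1,\dots,\ell\lambda_m)/(1+\ell)$, where $\lambda$ is a probability vector in $\R^m$. For these weights, the right side of (\ref{mix}) multiplied by $1+\ell$ is at most
\[
C_2|e^0_s|^2+C_2\ell\eps^2+\alpha\le|e^0_s|+\frac{\ell r_s}4+\alpha=\frac{\ell r_s}2 .
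\]
Since $|e^0_s|\le\ell r_s/4$, we can write
\[
(1+\ell)\Phi(w)=\ell\Big(\sum_{i=1}^m\lambda_ie^i_s-\mathcal E(\lambda)\Big),\qquad|\mathcal E(\lambda)|\le\frac34r_s,
\]
with $\mathcal E$ continuous.

Fix $\omega$. A triangulation of the convex hull of $e^1_s,\dots,e^m_s$ gives a continuous map $v\mapsto\lambda(v)$ on the ball $\{|v|\le r_s\}$ such that $\sum_i\lambda_i(v)e^i_s=v$. By Brouwer's theorem, $v\mapsto\mathcal E(\lambda(v))$ has a fixed point in this ball. So $\Phi(w)=0$ for some $\lambda$.

Choose such a $\lambda$ in an $\F_s$-measurable way on $A_\eta$, and take $w=(1,0,\dots,0)$ elsewhere. Then $e^w_s=0$ on $A_\eta$. By (\ref{bell}) and (\ref{mix}), on this event
\[
0\le(1+\ell)x^w_s\le x^0_s+\ell\max_{i\geq1}|x^i_s|+\frac{\ell r_s}2=x^0_s+K_s(|e^0_s|+\alpha).
\]
The last expression does not depend on $\eta$. Let $\eta\to0$ and then $\alpha\to0$.
\end{proof}

\begin{lemma}\label{point}
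Let $(e^i,\zeta^i,q^i)$, $1\le i\le m$, be variations from time $0$ with $|e^i|\le\eps\le1/c$, and define $r_s$ and $K_s$ as in Lemma \ref{split}. Then for every $j$, a.e.\ on $\{s<\sigma_R,\ r_s>c\eps^2\}$,
\begin{equation}\label{tail}
\int_{|a|>j}\Big(\delta h_s(a)-\delta h_s(a^\circ)-K_s\big|\delta b_s(a)-\delta b_s(a^\circ)\big|\Big)\mu_s(da)\le0 .
\end{equation}
\end{lemma}

\begin{proof}
By Fubini's theorem, almost every $s$ is a.s.\ a Lebesgue point of the paths of $\gamma$, $\delta b(\mu^j)$ and $\delta h(\mu^j)$. Fix such an $s$ and an integer $l$, and let
\[
\rho_\theta=\sigma_R\wedge(s+\theta)\wedge\inf\Big\{t\geq s:\int_s^t\gamma_r\,dr\geq l\theta\Big\}.
\]
Use the control $\mu^j$ on $[s,\rho_\theta)$ and $\mu$ afterwards. Lemma \ref{small} gives a variation $(e^0,\zeta^0,q^0)$ from time $s$, of norm $O(\theta)$, which vanishes after $\rho_\theta$. Since $\mu^j$ is carried by a bounded set, (\ref{lip}) applies to both $\varphi=b$ and $\varphi=h$, and on $\{s<\sigma_R\}$
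\[
\E_s\int_s^{\rho_\theta}\big|\Delta\varphi(e^0,\zeta^0,\mu^j)-\delta\varphi(\mu^j)\big|\,dt=O(\theta^{3/2}).
\]

On $\{s<\sigma_R,\ \gamma_s<l\}$ we have a.s.\ $\rho_\theta=s+\theta$ for small $\theta$. There the variables $\theta^{-1}\int_s^{\rho_\theta}\delta\varphi(\mu^j)dt$ are uniformly bounded, by (\ref{size}), and converge to $\delta\varphi_s(\mu_s^j)$. Hence, in probability on this event,
\[
\theta^{-1}e^0_s\to-\delta b_s(\mu^j_s),\qquad\theta^{-1}x^0_s\to\delta h_s(\mu^j_s).
\]
For small $\theta$ we have $|e^0|\le\eps$, so (\ref{calm}) applies. As $l$ is arbitrary, we get $\delta h_s(\mu^j_s)\geq-K_s|\delta b_s(\mu^j_s)|$. By the definition of $\mu^j$, this implies (\ref{tail}).
\end{proof}

\subsection{Necessary optimality conditions for coercive costs}

\begin{theorem}\label{main}
(Regularity and maximum principle). Assume (A1)--(A3), and let $(\bar y,\bar z,\mu)$ be optimal for the strict or for the relaxed problem. Then there is an $\F_\tau$-measurable vector $\nu$, nonzero a.s.\ on $\{\tau<T\}$, such that (\ref{abn}) holds a.e.\ on $[\tau,T]$.

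In particular, if the process has no abnormal arc, then $\tau=T$ a.s., and:
\begin{enumerate}
\item for almost every $\omega$ and every $t<T$, there is a bounded set which carries $\mu_s(\omega)$ for almost every $s\le t$;
\item the maximum principle holds on $[0,T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $V^1,\dots,V^m\in\mathcal V$. We claim that, almost surely, for every $\alpha>0$ there is a $j$ such that
\begin{equation}\label{claim}
\mu_s(|a|>j)=0\quad\text{for almost every }s\text{ with }r(V^1_s,\dots,V^m_s)\geq\alpha .
\end{equation}
Choose an $R$ which serves for all the $V^i$. The times $s$ in (\ref{claim}) satisfy $s<\sigma_R$. Lemma \ref{finite} gives variations with $|e^{i,\theta}|\le\eps:=C\theta$. Along a suitable sequence $\theta\to0$, the convergence in that lemma is almost sure for every $i$. Fix an $\omega$ for which it holds, and for which the conclusion of Lemma \ref{point} holds for almost every $s$, for all $j$ and all $\theta$ in the sequence.

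For small $\theta$, at all the times $s$ in (\ref{claim}),
\[
r\big(\Gamma_s^\top e_s^{1,\theta},\dots,\Gamma_s^\top e_s^{m,\theta}\big)\geq\frac{\alpha\theta}2 .
\]
For a unit vector $\nu$ we have $\nu\cdot e=(\Gamma_s^{-1}\nu)\cdot\Gamma_s^\top e$ and $|\Gamma_s^{-1}\nu|\geq1/R$. Hence $r(e_s^{1,\theta},\dots,e_s^{m,\theta})\geq\alpha\theta/(2R)$. This exceeds $c\eps^2=cC^2\theta^2$ if $\theta$ is small.

Fix one such $\theta$. The paths of $\bar y$ and of the excess costs are c\`adl\`ag, hence bounded. So $K_s$ and $|\bar y_s|$ are bounded by some $R'$ at these times. For $j\geq j_{R'}$, the integrand in (\ref{tail}) is positive by (A3). This proves (\ref{claim}).

\emph{Step 2.} Let $\mathcal G$ be either of the $\sigma$-fields $\mathcal G_1=\F_\tau$ and $\mathcal G_2=\bigvee_j\F_{\tau_j}\subset\F_\tau$. Write $\hat V=\E[V_\tau|\mathcal G]$. For each open ball $O$ with rational centre and radius, choose countably many $V\in\mathcal V$ so that the union of the events $\{\hat V\in O\}$ has maximal probability. Doing this for both $\sigma$-fields, we obtain a countable family $\mathcal V_0$. For every $V\in\mathcal V$, the vector $\hat V$ lies a.s.\ in the closure of $\{\hat V':V'\in\mathcal V_0\}$.

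Let $A_{\mathcal G}\in\mathcal G$ be the event that some unit vector $\nu$ satisfies $\nu\cdot\hat V'\geq0$ for all $V'\in\mathcal V_0$. Choose such a vector $\nu_{\mathcal G}$ in a $\mathcal G$-measurable way, and put $\nu_{\mathcal G}=0$ outside $A_{\mathcal G}$. Then $\E[\nu_{\mathcal G}\cdot V_\tau]\geq0$ for every $V\in\mathcal V$, that is,
\[
\E\int_\tau^T\one_B\,(\Gamma_t\nu_{\mathcal G})\cdot\delta b_t(a)\,dt\le0 .
\]
Take $B=\{\tau<t<\sigma_R,\ \gamma_t\le R,\ (\Gamma_t\nu_{\mathcal G})\cdot\delta b_t(a)>0\}$, and let $R$ and $a$ vary. We find that $\nu_{\mathcal G}$ satisfies (\ref{abn}) a.e.\ on $[\tau,T]$.

Define $\nu=\nu_{\mathcal G_1}$ on $A_{\mathcal G_1}$ and $\nu=\nu_{\mathcal G_2}$ elsewhere. It remains to show that $\{\tau<T\}\subset A_{\mathcal G_1}\cup A_{\mathcal G_2}$, up to a null set.

\emph{Step 3.} By (\ref{V}) and martingale convergence, $V_{\tau_j}\to\E[V_\tau|\mathcal G_2]$ a.s. Consider an $\omega$ outside $A_{\mathcal G_1}\cup A_{\mathcal G_2}$ with $\tau(\omega)<T$. We may suppose that this convergence and (\ref{claim}) hold at $\omega$ for all finite subfamilies of $\mathcal V_0$. By compactness of the unit sphere, there is a finite subfamily $\mathbf V=(V^1,\dots,V^m)$ such that
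\[
r(\mathbf V_\tau)>0\qquad\text{and}\qquad r\big(\lim_j\mathbf V_{\tau_j}\big)>0 .
\]
Either $\tau_j=\tau$ for some $j$, or $\lim_j\mathbf V_{\tau_j}=\mathbf V_{\tau-}$. In both cases, since $\mathbf V$ is c\`adl\`ag, there are $j$ and $\alpha\in(0,T-\tau)$ such that $r(\mathbf V_s)\geq\alpha$ on $[\tau_j,\tau+\alpha]$. By (\ref{claim}), $\mu_s$ is carried by a bounded set for almost every $s\le\tau+\alpha$. This contradicts the definition of $\tau$, and proves the first assertion.

If there is no abnormal arc, it follows that $\tau=T$ a.s. This is statement 1, and statement 2 then follows from Theorem \ref{pmp}.
\end{proof}

For linear systems, abnormal arcs are excluded by the rank condition of Peng \cite{P94}.

\begin{corollary}\label{linear}
Let $U=\R^k$, $\kappa(a)=|a|$ and
\[
b=A_0y+\sum_{l=1}^dA_lz^l+B_0a,\qquad h=L(t,y,a)+Q(t,y,z),
\]
with constant matrices. Suppose that $\R^n$ is the only subspace which contains the range of $B_0$ and is invariant under $A_0,\dots,A_d$. Suppose also that, uniformly in $(\omega,t)$ and for bounded $y$:
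\begin{itemize}
\item $L$ and $L_y$ are bounded for bounded $a$;
\item $L(t,y,a)/|a|\to\infty$ as $|a|\to\infty$;
\item $[Q]\le C(1+|z|^2)$.
\end{itemize}
Then statements 1 and 2 of Theorem \ref{main} hold for every optimal process, strict or relaxed.
\end{corollary}

\begin{proof}
Assumptions (A1)--(A3) clearly hold. Let $(\rho,\nu)$ satisfy (\ref{abn}), and put $\pi=\Gamma\nu$. Let $E$ be the space of the vectors $v$ such that $v\cdot\pi$ vanishes on $[\rho,T]$, a.s.\ on $\{\rho<T\}$. Since $U=\R^k$, (\ref{abn}) shows that $E$ contains the range of $B_0$. If $v\in E$, then both the drift and the martingale part in
\[
-d(v\cdot\pi_t)=A_0v\cdot\pi_t\,dt+\sum_lA_lv\cdot\pi_t\,dW_t^l
\]
vanish on $[\rho,T]$. So $E$ is invariant under $A_0,\dots,A_d$. Hence $E=\R^n$, and $\nu=0$ a.s.\ on $\{\rho<T\}$.
\end{proof}

\begin{remark}
The bound on the control depends on $\omega$. Its proof uses optimality only through (\ref{bell}), so statement 1 remains true when the initial value $y_0$ is prescribed.
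\end{remark}

\section{Existence and sharpness}

In this section we take $\kappa(a)=|a|$.

\subsection{Existence of a regular optimal control}

The compactness argument below is of a standard kind, see \cite{BGM,BKMT}. We give it to show that existence and the maximum principle hold under one set of hypotheses, with no convexity in $y$ and no growth condition on $L_y$.

\begin{theorem}\label{exist}
(Existence). Let $U=\R^n$ and $b=a$. Let $\xi=\Xi(W)$ with $\Xi$ bounded and Borel, and let $g$ be bounded below. Let $h=L+Q$ be as in Corollary \ref{linear}, with $L$ and $Q$ deterministic and continuous. Suppose that $L$ is convex in $a$, that $Q\geq0$ is convex in $z$, and that $L\geq c_0|a|^2-C$ with $c_0>0$.

Then some stochastic basis carries a strict admissible process whose cost is minimal among the strict admissible processes on all stochastic bases. It satisfies statements 1 and 2 of Theorem \ref{main}.
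\end{theorem}

\begin{proof}
The control $0$ gives an admissible process, so the infimum is finite. Take a minimizing sequence $(W^i,y^i,z^i,u^i)$, and put
\[
A^i_t=\int_0^tu^i_s\,ds,\qquad Z^i_t=\int_0^tz^i_s\,ds,\qquad M^i=y^i-A^i .
\]
By coercivity, $\E\int_0^T|u^i|^2dt$ is bounded. Since $M^i_T=\Xi(W^i)-A^i_T$, so are $\E|M^i_T|^2$ and $\E\int_0^T|z^i|^2dt$. Extend $W^i,A^i,Z^i,M^i$ as constants after $T$.

The laws of $(W^i,A^i,Z^i)$ are tight for uniform convergence. By Meyer and Zheng \cite{MZ}, the laws of an $L^1$-bounded family of martingales are relatively compact on the space of c\`adl\`ag paths endowed with local convergence in Lebesgue measure. Using Skorokhod's representation and passing to subsequences, we may suppose that $(W^i,A^i,Z^i,M^i)\to(W,A,Z,M)$ a.s., and that $M^i_t\to M_t$ a.s.\ for almost every $t$. In particular $M^i_T\to M_T$. The $W^i$ have the same law, so $\Xi(W^i)\to\Xi(W)$ in probability, and $M_T+A_T=\Xi(W)$.

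The martingales $W^i$, $W^i(W^i)^\top-(t\wedge T)I_d$, $M^i$ and $M^i(W^i)^\top-Z^i$ are bounded in $L^{3/2}$. Their limits are therefore martingales in the usual augmentation of the filtration generated by $(W,A,Z,M)$. So $W$ is a Brownian motion on $[0,T]$ in this filtration, and $\langle M,W\rangle=Z$. By Fatou's lemma, $M$ is square integrable, and $A=\int u\,dt$ and $Z=\int z\,dt$ with $u$ and $z$ square integrable. Thus $y=M+A$ solves (\ref{state}), and $\E y_0^i=\E M^i_T\to\E y_0$.

By Ioffe's theorem \cite{I}, $\int_0^Th\,dt$ is sequentially lower semicontinuous when $y$ converges in measure and $(z,u)$ converges weakly in $L^2(0,T)$. Along a path, a bound on $\int_0^T(h+\eps|z^i|^2)dt$ bounds $(z^i,u^i)$ in $L^2(0,T)$. Hence, for every $\eps>0$, almost surely
\[
\int_0^Th(t,y,z,u)\,dt\le\liminf_i\int_0^T\big(h(t,y^i,z^i,u^i)+\eps|z^i|^2\big)dt .
\]
Take expectations, use Fatou's lemma and let $\eps\to0$. This shows that $(y,z,u)$ is optimal. Corollary \ref{linear} applies to it.
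\end{proof}

\subsection{Sharpness of the assumptions}

From now on $d=1$ and the filtration is the Brownian one.

\begin{theorem}\label{sharp}
(Failure beyond quadratic growth). Let $n=1$, $U=\R$ and $b=a$. Let $Q\geq0$ be any $C^1$ function with $Q(0)=0$ and $Q(z)/z^2\to\infty$ as $|z|\to\infty$. Then there are $T>0$, a constant $\xi$, a smooth $g$ bounded below, and a smooth deterministic $L(t,y,a)$, uniformly superlinear in $a$ and with $L_{aa}>0$, such that the following holds for $h=L+Q$.

The strict and the relaxed problems have the same unique optimal process. Its control tends to infinity as $t\to T/2$, and (\ref{max}) holds for no process $p$ with continuous paths on $[0,T)$.
\end{theorem}

\begin{proof}
\emph{Step 1. A calibration.} We construct a function $\Psi(c,y)$, smooth outside the origin and positively homogeneous of degree $1/2$, such that
\begin{equation}\label{Psi}
\Psi_c<0,\qquad\Psi(c,c)=2^{-1/4}\,\mathrm{sgn}(c)|c|^{1/2},\qquad\Psi_{yy}(c,c)\le-|c|^{-3/2}.
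\end{equation}
With $v=2y-c$, the function $\Psi^0=v(v^2+y^2)^{-1/4}$ has the first two properties, because $\Psi^0_c=-(v^2/2+y^2)(v^2+y^2)^{-5/4}$. Let $\beta\in C_c^\infty(-1,1)$ satisfy $\beta(x)=x^2$ near $0$, and put
\[
\Psi=\Psi^0-M\eps^2|c|^{1/2}\beta\Big(\frac{y-c}{\eps c}\Big),
\]
the correction being $0$ for $c=0$. On the diagonal, the correction vanishes and adds $-2M|c|^{-3/2}$ to $\Psi_{yy}$. On the unit circle its first derivatives are $O(M\eps)$. So (\ref{Psi}) holds if we take $M$ large and then $\eps$ small.

By homogeneity there is a constant $k_0$ such that, for $0<|c|\le1$,
\begin{equation}\label{Psib}
\Psi_c\le-k_0^{-1}(1+|y|)^{-1/2},\qquad|\Psi_y|\le k_0|c|^{-1/2},\qquad|\Psi_{yy}|\le k_0|c|^{-3/2}.
\end{equation}

\emph{Step 2. The curve.} Since $Q$ is nonnegative and superquadratic, there is a smooth nondecreasing function $\Theta$, equal to $0$ on $(-\infty,-1]$, such that
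\begin{equation}\label{young}
\tfrac12\alpha z^2\le\Theta(\alpha)+Q(z)\qquad\text{for all }\alpha,z\in\R .
\end{equation}
Let $S(c)=|c|^{-1}\big(1+\Theta(k_0|c|^{-3/2})\big)$ and $T=\int_{-1}^1dc/S(c)$. Let $c(t)$ be the inverse function of $c\mapsto\int_{-1}^cdv/S(v)$. It is absolutely continuous, goes from $-1$ to $1$, vanishes at $T/2$, and satisfies $\dot c=S(c)$ elsewhere. Put $\xi=1$ and $g(y)=\Psi(-1,y)+(y+1)^2$.

\emph{Step 3. The Lagrangian.} For $t\neq T/2$ let
\[
\Lambda(t,y,a)=\Psi_c\,\dot c+\Psi_y\,a+\Theta(\Psi_{yy})+(a/\dot c-1)^2,
\]
where the derivatives of $\Psi$ are taken at $(c(t),y)$. By (\ref{Psib}) and the choice of $S$, $\Lambda\to-\infty$ as $t\to T/2$, uniformly for bounded $(y,a)$. By (\ref{Psi}),
\[
\Lambda(t,c,\dot c)=\frac d{dt}\Psi(c,c)=2^{-5/4}|c|^{-1/2}\,\dot c .
\]
The factor $2^{-5/4}|c|^{-1/2}$ is a positive, increasing and unbounded function of $\dot c=S(c)$. Taking $\psi'$ below this function, we find a smooth even superlinear $\psi$, with $\psi(0)=0$ and $\psi''>0$, such that $\psi(\dot c)\le\Lambda(t,c,\dot c)$.

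Let $F$ be a smooth convex function with $F(x)=-1$ for $x\le-2$ and $F(x)=x$ for $x\geq0$. Define
\begin{equation}\label{L}
L=\psi+F(\Lambda-\psi)
\end{equation}
for $t\neq T/2$, and $L=\psi-1$ for $t=T/2$. Near each point $(T/2,y,a)$ we have $L=\psi-1$, so $L$ is smooth. Since $0\le F'\le1$,
\[
L_{aa}\geq(1-F')\psi''+F'\Lambda_{aa}>0 .
\]
Moreover $L\geq\max(\Lambda,\psi-1)$, and $L=\Lambda$ along $(t,c,\dot c)$.

\emph{Step 4. Verification.} Let $(y,z,q)$ be admissible. Apply It\^o's formula to $\Psi(c(t),y_t)$ on $[0,T/2-\eta]$ and on $[T/2+\eta,T]$, where $\Psi_y$ is bounded. By (\ref{young}) and $L\geq\Lambda$, the drift is at most
\[
h(t,y_t,z_t,q_t)-\int_U(a/\dot c-1)^2q_t(da).
\]
Take expectations and let $\eta\to0$, using the continuity of $\Psi$ and of $y$, and $\E\sup_t|y_t|^2<\infty$. We obtain
\[
\mathcal J(y,z,q)\geq\Psi(1,1)+\E\int_0^T\!\!\int_U(a/\dot c-1)^2q_t(da)\,dt .
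\]
The process $(c,0,\dot c)$ is admissible and has cost $\Psi(1,1)$. It is therefore the unique optimal process.

Finally, (\ref{max}) and convexity would give, for almost every $t$,
\[
p_t=L_a(t,c,\dot c)\geq\frac{\psi(\dot c)-1-L(t,c,0)}{\dot c}.
\]
The right side tends to infinity as $t\to T/2$.
\end{proof}

In this theorem (A1) and (A3) hold and there is no abnormal arc. If $Q$ is replaced by $Mz^2$, the curve $c$ is still the unique minimizer among deterministic controls. By Corollary \ref{linear}, some random control does strictly better, however large $M$ is.

The next example shows that the two other restrictions in Theorem \ref{main} are needed.

\begin{example}\rm
(The terminal time and abnormal arcs). Let $n=1$, $U=\R$, $b=a$, $T=1$ and $\xi=0$. With $s=1-t$, put
\[
\Psi(t,y)=s^{1/3}-\frac{2y^2}s,\qquad\bar y_t=-s^{2/3},\qquad\bar u_t=\tfrac23s^{-1/3},\qquad\psi(a)=\tfrac34a^2,
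\]
and $\Lambda=\Psi_t+\Psi_ya+(a/\bar u_t-1)^2$. Since $\Psi_t+\Psi_ya\le2a^2-\frac13s^{-2/3}$, we have $\Lambda\to-\infty$ as $t\to1$, uniformly for bounded $a$. Also $\Lambda(t,\bar y,\bar u)=\psi(\bar u)$. So (\ref{L}) defines a smooth $L$ on $[0,1]\times\R^2$. Take $h=L$ and $g(y)=\Psi(0,y)+3(y+1)^2$.

For every admissible process, $\E y_t^2\le s\,\E\int_t^1\!\int a^2q_r(da)dr=o(s)$. Hence $\E\Psi(t,y_t)\to0$ as $t\to1$. As $\Psi_{yy}<0$, the verification above shows that $(\bar y,0,\bar u)$ is the unique optimal process. All the hypotheses of Corollary \ref{linear} hold, but the control and the adjoint process are unbounded near $T$. Thus $[0,T)$ cannot be replaced by $[0,T]$.

Now extend the problem to $[0,2]$, with $b=0$ and $h=\psi-1$ for $t>1$. Assumptions (A1)--(A3) still hold, and $\tau=1<T$. So the abnormal alternative does occur.
\end{example}

Finally, the exponent $2$ is sharp in Theorem \ref{pmp} as well, even for a compact control set and a linear generator with bounded coefficients.

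\begin{example}\rm
Let $n=2$, $T=3$, $U=[-1,1]$, $\xi=0$, $g(y)=y^1$ and $h=|z|^\alpha$ with $\alpha>2$. Put $t_i=1-2^{-2^i}$ and
\[
X=\sum_{i\geq1}2^{-i}\,\mathrm{sgn}(W_{t_{i+1}}-W_{t_i}),\qquad
b=\big(a\,\one_{\{t>2\}},\ Xy^1\,\one_{\{1<t<2\}}\big).
\]
For an admissible process, $y^1$ is a martingale on $[0,2]$, and so $y^2_1=-Xy^1_1$. Since the cost is finite, H\"older's inequality gives
\[
\E|y_1-y_{t_i}|^2\le C(1-t_i)^{1-2/\alpha}=o(4^{-i}).
\]
Hence $\E|y^2_{t_i}+Xy^1_{t_i}|^2=o(4^{-i})$. But the conditional variance of $X$ given $\F_{t_i}$ is at least $4^{-i}$, so this expectation is at least $4^{-i}\E|y^1_{t_i}|^2\geq4^{-i}|y^1_0|^2$.

Therefore $y^1_0=0$ for every admissible process, and the zero process is optimal. Its adjoint process is $p\equiv(1,0)$. Condition (\ref{max}) would require the control to be $1$ on $(2,3)$, so it fails.
\end{example}

\end{document}
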